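# Distribution-on-Distribution Regression in Any Dimension via Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression model of Ghodrati and Panaretos, a response distribution is a randomly deformed image of a covariate distribution under an unknown optimal transport map. On the line, least squares in this model is a convex problem. We show that it is NP-hard in the plane, and that convex optimisation nevertheless attains the minimax rate in every dimension. Relaxing the map to a Markov kernel gives a linear program. We prove that its stochastic error is of order rank$/N$, as in ordinary linear regression, although the kernel is in general not identifiable. One linear program therefore fits any Lipschitz map or kernel, optimal or not, at rate $N^{-1/(d+2)}$. When the map is optimal, well conditioned and $s$-smooth, alternating the relaxation with optimal transport recovers the map itself in polynomial time, at the minimax rate $N^{-s/(2s+d)}$. No condition is placed on the law of the covariates, and the distributions may be observed through samples.

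**Contents.** 1. Introduction. 2. Background on Transport Maps and Markov Kernels. 3. Regression by Convex Relaxation. 4. Proofs.

## 1. Introduction

Many studies record a whole population per unit: the ages at death in a country, or the expression profiles of the cells in a tissue. Regressing one such population on another is difficult for two reasons. Probability distributions do not form a linear space, and nothing links individuals of the first population to individuals of the second. Optimal transport addresses both by treating the difference between two distributions as a displacement of mass.

Chen, Lin and Müller [4] lift covariate and response to tangent spaces of the Wasserstein space and fit a functional linear model there. Ghodrati and Panaretos [9] instead posit a monotone map that carries each covariate to the conditional Fréchet mean of its response. Their map can be read pointwise, and its least squares estimator is an isotonic regression. The estimator converges at rate $N^{-1/3}$, which is minimax [10].

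The convexity behind that estimator comes from quantile functions, and is lost in dimension $d\ge2$. In their multivariate sequel [11], Ghodrati and Panaretos prove identifiability and analyse a global minimiser of the nonconvex criterion. They propose a difference-of-convex algorithm, with a global guarantee only for Gaussian measures. Other multivariate work treats Gaussian families [22], rescalings of Kantorovich potentials [15], parametric maps fitted by gradient descent [13], or identification without noise [2]. To our knowledge, no polynomial-time procedure has been shown to be consistent in the general multivariate model of [11].

This paper shows that convexity can be restored in every dimension without loss in the rate. Following Kantorovich, we allow the regression map to split mass. The criterion then becomes a linear program in a Markov kernel. This looks statistically wasteful, since on a grid the number of parameters is squared and many kernels produce the same fit. Our central result, Theorem 3.6, is that the added freedom is harmless: the error is governed by the rank of the design alone. Theorem 3.7 deduces guarantees for fitting and prediction under arbitrary Lipschitz maps and kernels. Theorem 3.8 recovers an optimal map from the relaxed solution at the minimax rate, for every smoothness $s\ge1$. Proposition 3.4 shows that, unless P = NP, there is no polynomial-time algorithm for the original least squares problem.

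## 2. Background on Transport Maps and Markov Kernels

Let $\Omega=[0,1]^d$. For $q=1,2$, the Wasserstein distance $W_q(\mu,\nu)$ is the minimum of $(E|U-V|^q)^{1/q}$ over couplings $U\sim\mu$, $V\sim\nu$. We have $W_1\le W_2$, and $W_2^2$ is jointly convex under mixtures. The law of $T(U)$ is written $T\#\mu$.

Call $T:\Omega\to\mathbb R^d$ *$a$-optimal* if it has a potential $\varphi:\Omega\to\mathbb R$ with
$$\varphi(y)-\varphi(y_0)-\langle T(y_0),y-y_0\rangle\ \ge\ \tfrac a2|y-y_0|^2\qquad(y,y_0\in\Omega).\tag{1}$$
For $a=0$ these are the optimal transport maps. Fix $0<m<1<L$ and $s\ge1$, and put $\ell=\lceil s\rceil-1$. The class $\mathcal T_s$ consists of the $m$-optimal, $L$-Lipschitz maps $\Omega\to\Omega$. If $s>1$, we also require that their partial derivatives of orders $1,\dots,\ell$ be bounded by $L$, and that those of order $\ell$ be $(s-\ell)$-Hölder with constant $L$.

A Markov kernel $K$ assigns a probability measure $K(x)$ on $\Omega$ to each $x\in\Omega$. It acts on measures by $\mu K=\int K(x)\,d\mu(x)$. It is *$L$-Lipschitz* if $W_2(K(x),K(x'))\le L|x-x'|$. In that case joint convexity gives $W_2(\mu K,\mu'K)\le LW_2(\mu,\mu')$. A map $T$ corresponds to the kernel $x\mapsto\delta_{T(x)}$.

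For an integer $k\ge1$, partition $\Omega$ into $k^d$ cubic cells $C$ of side $h=1/k$, with centres $x_C$. Let $\mathcal K_k$ be the set of kernels that are constant on each cell and supported on the centres. We identify these with stochastic $k^d\times k^d$ matrices.

Throughout, $N\ge2$ and minimisers are selected measurably. Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $d,s,m,L$ and the constants $\alpha,\sigma$ below.

## 3. Regression by Convex Relaxation

### 3.1. The Model and the Hardness of Fréchet Least Squares

Let $\Gamma$ be a measurable operator on the probability measures on $\Omega$, and suppose that
$$\nu_i=T_{\epsilon_i}\#\Gamma(\mu_i),\qquad i=1,\dots,N.\tag{2}$$
The model of [9, 11] is the case $\Gamma(\mu)=T_0\#\mu$ with $T_0$ optimal. We observe proxies $\tilde\mu_i,\tilde\nu_i$ of $\mu_i,\nu_i$. The following two assumptions are in force in all our theorems.

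**Assumption 3.1.** The error maps $T_{\epsilon_i}:\Omega\to\mathbb R^d$ are jointly measurable, i.i.d., and independent of $(\mu_i,\tilde\mu_i)_{i\le N}$. They satisfy $E\,T_{\epsilon_i}(y)=y$ for every $y\in\Omega$. For some $\alpha\in(0,1]$ and $\sigma>0$, they are almost surely $\alpha$-optimal, with $\sup_y|T_{\epsilon_i}(y)-y|\le\sigma$.

**Assumption 3.2.** The pairs $(\mu_i,\tilde\mu_i)$ are i.i.d. pairs of probability measures on $\Omega$. Each $\tilde\mu_i$ and $\tilde\nu_i$ is supported on at most $n$ points, and
$$EW_2^2(\tilde\mu_i,\mu_i)+EW_2^2(\tilde\nu_i,\nu_i)\le\delta^2 .$$

The covariates need not have densities, and the error maps need not be continuous. Fully observed measures can be binned so that $\delta^2\lesssim1/N$ with $n$ polynomial in $N$. For empirical measures of $n$ draws, $\delta^2\lesssim n^{-2/\max(d,4)}$, with an extra logarithm when $d=4$ [7]. We write $Q=E\mu_1$ for the mean covariate measure.

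**Remark 3.3 (The role of $\alpha$).** Some nondegeneracy of the errors is necessary when $d\ge2$. Let $d=2$, let $z$ be the centre of $\Omega$, and let every covariate be uniform on one disc centred at $z$. Take $T_\epsilon(y)=z+2(y_j-z_j)e_j$, with $j$ uniform on $\{1,2\}$. These maps are $0$-optimal and average to the identity. The responses reveal only the marginals of $T_0\#\mu$. The two maps $x\mapsto z+\frac14\left(\begin{smallmatrix}2&\pm1\\ \pm1&2\end{smallmatrix}\right)(x-z)$ therefore cannot be distinguished.

The Fréchet least squares estimator minimises
$$M_N(T)=\frac1{2N}\sum_{i=1}^NW_2^2(T\#\tilde\mu_i,\tilde\nu_i)$$
over a class of optimal maps. Fréchet means of discrete measures are computable in polynomial time in fixed dimension [1]. The regression problem is harder.

**Proposition 3.4 (Hardness).** *Fix $d\ge2$, $s\ge1$ and $0<m<1<L$. It is NP-hard to compute $\min_{T\in\mathcal T_s}M_N(T)$ to inverse polynomial accuracy, even when every measure has at most two atoms.*

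**Remark 3.5 (Spurious minima).** Nonconvexity persists under the model, even with infinitely much data. Let $d=2$, $u=(\frac14,\frac14)$ and $\mu=\frac12(\delta_{z+u}+\delta_{z-u})$. Let $T_0$, $T_1$ and $T_\epsilon$ be the affine maps fixing $z$ with respective matrices
$$\tfrac14\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad\tfrac18\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad\tfrac12\begin{pmatrix}2&\pm1\\ \pm1&2\end{pmatrix},$$
where the sign is uniformly random. Put $v_0=(\frac1{16},0)$ and $v_1=(0,\frac1{32})$, so that $T_j(z\pm u)=z\pm v_j$. If $T(z\pm u)=z+a\pm v$ with $v$ near $v_1$, then
$$EW_2^2(T\#\mu,\nu)=|a|^2+|v-v_1|^2+|v_0|^2.$$
Thus $T_1$ is a local minimiser, while $T_0$ attains the smaller value $|v_1|^2$.

### 3.2. The Relaxed Estimator and its Oracle Inequality

Extend the criterion to kernels and minimise it over $\mathcal K_k$:
$$M_N(K)=\frac1{2N}\sum_{i=1}^NW_2^2(\tilde\mu_iK,\tilde\nu_i),\qquad\hat K\in\operatorname*{argmin}_{K\in\mathcal K_k}M_N(K).\tag{3}$$
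There is no shape constraint and no penalty. Define the *design matrix* $X\in\mathbb R^{N\times k^d}$ and the error of the fitted distributions by
$$X_{iC}=\tilde\mu_i(C),\qquad R_N(K)=\frac1N\sum_{i=1}^NW_2^2\big(\tilde\mu_iK,\Gamma(\mu_i)\big).$$

**Theorem 3.6 (Oracle inequality).** *There is a universal constant $c_0$ such that, for every $\Gamma$, $d$ and $k$,*
$$E\,R_N(\hat K)\ \le\ \frac9\alpha\,E\min_{K\in\mathcal K_k}R_N(K)+\frac{c_0}{\alpha^2}\left\{\frac{d\sigma^2\,E\operatorname{rank}(X)}N+\delta^2\right\}.$$

The kernel has about $k^{2d}$ parameters, but the rank is at most $k^d$. If the observed covariates are mixtures of $r$ unknown distributions, the rank is at most $r$ however fine the grid.

**Theorem 3.7 (Arbitrary maps and kernels).** *Let $\Gamma(\mu)=\mu K_0$ for an $L$-Lipschitz kernel $K_0$, and take $k=\lceil N^{1/(d+2)}\rceil$. Then*
$$E\,R_N(\hat K)\lesssim N^{-2/(d+2)}+\delta^2.\tag{4}$$
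*If $(\mu,\tilde\mu)$ is a copy of $(\mu_1,\tilde\mu_1)$ independent of the data, then*
$$E\,W_1(\tilde\mu\hat K,\mu K_0)\lesssim\big(N^{-1/(d+2)}+\delta\big)\log N.\tag{5}$$

This covers mechanisms that rotate, fold or split mass.

### 3.3. Recovery of the Map and Rate of Convergence

Now let $\Gamma(\mu)=T_0\#\mu$ with $T_0\in\mathcal T_s$. The kernel $\hat K$ need not resemble $T_0$. For example, if all covariates coincide, a kernel that ignores its argument fits as well as any other. However, a kernel that fits well sends the pooled covariate $\tilde Q=N^{-1}\sum_i\tilde\mu_i$ close to $T_0\#\tilde Q$, and an optimal map is determined by its source and target.

We therefore define the *rounding* of a kernel $K$ on the atoms of $\tilde Q$ by
$$F_K(x)=E(V\mid U=x),\qquad(U,V)\text{ a }W_2\text{-optimal coupling of }\tilde Q\text{ and }\tilde QK.$$
Write $\|\cdot\|$ for the norm of $L^2(\tilde Q)$, and take $k=\lceil N^{1/(2s+d)}\rceil$. The estimator is built in two steps.

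**Step 1: relax and round.** If $s=1$, put $F=F_{\hat K}$.

If $s>1$, we use mixtures of local polynomials. Let $\mathcal P$ be the finite set of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $\ell$ with coefficients in $N^{-1}\mathbb Z\cap[-L,L]$. Let $\Pi$ be the Euclidean projection onto $\Omega$. For a family $w=(w_C)$ of probability vectors on $\mathcal P$, and a map $f$, set
$$K_w(x)=\sum_{p\in\mathcal P}w_C(p)\,\delta_{\Pi p(x-x_C)}\quad(x\in C),$$
$$\|w-f\|^2=\sum_C\sum_{p\in\mathcal P}w_C(p)\int_C|p(x-x_C)-f(x)|^2\,d\tilde Q(x).$$
Both are linear in $w$. Put $\kappa=1+2L/m$ and $\lambda=\alpha/(64\kappa^2)$. Starting from $F_0=\mathrm{id}$, run the proximal iteration
$$w^t\in\operatorname*{argmin}_w\big\{M_N(K_w)+\lambda\|w-F_{t-1}\|^2\big\},\qquad F_t=F_{K_{w^t}},\tag{6}$$
for $t=1,\dots,\lceil\log_2N\rceil$. Let $F$ be the last iterate.

**Step 2: extend to $\Omega$.** Consider maps equal to $p_C(\cdot-x_C)$ on each cell $C$, where $p_C$ has degree at most $\ell$ and real coefficients in $[-L,L]$. Let $\mathcal C$ be the polytope of those for which, whenever $C$ and $C'$ share a face, all coefficients of
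$$u\mapsto p_C(hu)-p_{C'}(x_C-x_{C'}+hu)$$
are at most $Bh^s$ in absolute value. We choose $B=B(d,s,L)$ so that $\mathcal C$ contains the piecewise Taylor approximation of every $T\in\mathcal T_s$. This is possible because the Taylor polynomials at $x_C$ and $x_{C'}$ are both within $O(h^s)$ of $T$ on $C$. Define
$$\hat T\in\operatorname*{argmin}_{f\in\mathcal C}\|f-F\|^2 .$$

**Theorem 3.8 (Optimal rate in polynomial time).** *For every $d\ge1$ and $s\ge1$, uniformly over $T_0\in\mathcal T_s$ and over all covariate laws,*
$$E\|\hat T-T_0\|_{L^2(Q)}^2\lesssim N^{-2s/(2s+d)}+\delta^2 .$$
*For fixed $d,s$, fixed rational $m,L,\alpha$ and rational data, $\hat T$ is computable in polynomial time.*

The left side dominates the prediction risk $EW_2^2(\hat T\#\mu,T_0\#\mu)$ at an independent covariate $\mu$.

**Proposition 3.9 (Lower bound).** *For every $N$ there are a law on absolutely continuous covariates and an error law satisfying Assumption 3.1 such that every predictor $\hat\Gamma$ based on the fully observed pairs satisfies*
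$$\sup_{T_0\in\mathcal T_s}E\,W_1\big(\hat\Gamma(\mu),T_0\#\mu\big)\gtrsim N^{-s/(2s+d)}.$$

The dependence on $N$ is thus optimal in Theorem 3.8, and optimal up to the logarithm in (5).

**Remark 3.10 (An optimal map as output).** Replacing $\mathcal C$ by the compact convex set $\mathcal T_s$ in Step 2 makes $\hat T$ an optimal map, with the same rate and proof. The polytope serves to make that step finite-dimensional.

### 3.4. Computation

Problem (3) is the linear program
$$\text{minimise }\sum_{i,y,z}|y-z|^2\pi_i(y,z)\quad\text{subject to}\quad\sum_z\pi_i(y,z)=(XK)_{iy},\quad\sum_y\pi_i(y,z)=\tilde\nu_i(\{z\}),$$
over $\pi_i\ge0$ and stochastic matrices $K$. Here $y$ ranges over the centres and $z$ over the atoms of $\tilde\nu_i$. With $k$ as in Theorem 3.7, it has $k^{2d}+Nnk^d=O(N^2n)$ variables.

Problem (6) has the same form. The point $y$ is replaced by a pair $(x,p)$, where $x\in C$ is an atom of $\tilde\mu_i$. This pair has mass $\tilde\mu_i(\{x\})w_C(p)$ and position $\Pi p(x-x_C)$. The program has polynomial size, since $|\mathcal P|\le(2LN+1)^D$ with $D=d\binom{\ell+d}d$. Each rounding is a discrete transport problem. Step 2 is a convex quadratic program, in which $Bh^s$ may be rounded up to a power of two.

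The iterate $F_{t-1}$ enters (6) only through the objective. If vertex solutions are used, bit lengths therefore do not grow with $t$. Linear and convex quadratic programs are solvable in polynomial time, so this proves the last assertion of Theorem 3.8.

### 3.5. Interpretation and Comparison

The fitted distributions in (3) are linear in $K$ in the sense of mixtures, whereas the errors act by displacement. The proof of Theorem 3.6 reconciles the two. By duality, each error map enters the criterion through its potential, which acts linearly on measures. The ordinary hat matrix of $X$ can then be applied to the vector of potentials. Each projected potential is small in proportion to the square root of a leverage, and the leverages sum to the rank. Optimality of $T_0$ is used only afterwards, to pass from a good fit to the map.

Convex problems of the form (3) occur in Wasserstein dictionary learning [23]. Measures over a family of curves are used for regression on time in [14], and kernels are estimated for a single pair of measures in [21]. Rademacher bounds for learning with a Wasserstein loss appear in [8], and fast rates for Fréchet means in [17]. We know of no earlier bound of order rank$/N$ for this kind of regression.

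For $d=s=1$, Theorem 3.8 gives an error of order $N^{-1/3}+\delta$, where [9] obtains $N^{-1/3}+\sqrt\delta$. The hypotheses differ: we bound the slopes of $T_0$ and $T_\epsilon$ from below, and we need no upper bound on the slope of $T_\epsilon$.

The rates in [11] concern the global minimiser of $M_N$, in prediction loss, for a fixed law of absolutely continuous covariates. They are indexed by the smoothness of the potential and deteriorate when it is at most $d/2$. Theorem 3.8 holds in the stronger $L^2(Q)$ loss and is uniform in the covariate law. In that uniform sense, Proposition 3.9 shows that no better exponent is possible. On the other hand, [11] allows the convexity modulus of the errors to vary between realisations, whereas we assume a common $\alpha$.

Some limitations remain. For non-optimal maps, our out-of-sample bound (5) is in $W_1$ rather than $W_2$. We do not claim that the term $\delta^2$ is optimal under i.i.d. sampling. For $s>1$, the procedure uses $s,m,L,\alpha$, and the exponent of its running time grows with $s$ and $d$.

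## 4. Proofs

Let $\mathcal G$ be the $\sigma$-field generated by $(\mu_i,\tilde\mu_i)_{i\le N}$. Put
$$\beta_i=\Gamma(\mu_i),\qquad\eta_i=W_2(\tilde\nu_i,\nu_i),\qquad\eta^2=\frac1N\sum_i\eta_i^2,\qquad\zeta^2=\frac1N\sum_iW_2^2(\tilde\mu_i,\mu_i).$$
Thus $E\eta^2+E\zeta^2\le\delta^2$. We begin with a standard bound for an offset process, in the sense of [19].

**Lemma 4.1.** *Let $\Theta$ be a finite subset of a Euclidean space of dimension at most $D$. Suppose that $Ee^{t(Z_\theta-Z_{\theta'})}\le e^{t^2\tau^2|\theta-\theta'|^2/2}$ for all $t\in\mathbb R$ and $\theta,\theta'\in\Theta$. Then, for $\theta_0\in\Theta$ and $c>0$,*
$$E\max_{\theta\in\Theta}\{Z_\theta-Z_{\theta_0}-c|\theta-\theta_0|^2\}\le c_1D\tau^2/c,$$
*where $c_1$ is universal.*

*Proof.* We may assume $\tau>0$ and $D\ge1$. Let $S(\rho)=\max_{|\theta-\theta_0|\le\rho}|Z_\theta-Z_{\theta_0}|$. The tail form of Dudley's inequality [25, Theorem 8.1.6], applied to a subset of a $D$-dimensional ball, shows that $S(\rho)$ exceeds a universal multiple of $\tau\rho(\sqrt D+u)$ with probability at most $2e^{-u^2}$. Hence $ES(\rho)^3\le(c_2\tau\rho\sqrt D)^3$ for a universal $c_2$.

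Put $\rho_j=2^j\tau\sqrt D/c$ and split $\Theta$ into shells at these radii. Since $S-a\le S^3/a^2$ for $S\ge0$ and $a>0$, the maximum is at most
$$S(\rho_0)+\sum_{j\ge1}\frac{S(\rho_j)^3}{(c\rho_j^2/4)^2}.$$
Its expectation is at most $(c_2+16c_2^3)D\tau^2/c$. ∎

Let $\varphi_i$ be the potential of $T_{\epsilon_i}$ with $\varphi_i(0)=0$, and put $g_i=\varphi_i-|\cdot|^2/2$. Integrating along $y_t=y'+t(y-y')$ gives
$$g_i(y)-g_i(y')=\int_0^1\langle T_{\epsilon_i}(y_t)-y_t,\,y-y'\rangle\,dt.$$
Given $\mathcal G$, the $g_i$ are therefore independent, centred and $\sigma$-Lipschitz.

Let $\varphi_i^*(z)=\max_{y\in\Omega}\{\langle y,z\rangle-\varphi_i(y)\}$. For a probability measure $\beta$ on $\Omega$, define
$$J_i(\beta)=\min_\pi\int\{\varphi_i(y)+\varphi_i^*(z)-\langle y,z\rangle\}\,d\pi(y,z),$$
where $\pi$ ranges over couplings of $\beta$ and $\tilde\nu_i$. Completing the square,
$$J_i(\beta)=\tfrac12W_2^2(\beta,\tilde\nu_i)+\int g_i\,d\beta+(\text{a term not depending on }\beta).\tag{7}$$
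The next lemma adapts the duality argument behind the variance inequality of Chewi et al. [5] to perturbed responses.

**Lemma 4.2.** *Almost surely, for all $\beta$,*
$$J_i(\beta)\ge\tfrac\alpha4W_2^2(\beta,\beta_i)-\eta_i^2/\alpha.$$
*If $\beta$ is $\mathcal G$-measurable, then $EJ_i(\beta)\le EW_2^2(\beta,\beta_i)+E\eta_i^2/\alpha$.*

*Proof.* Let $b(y,y_0)$ be the left side of (1) for $T_{\epsilon_i}$. For any $y_0\in\Omega$ and $z_0=T_{\epsilon_i}(y_0)$, the integrand defining $J_i$ equals
$$\max_{y'\in\Omega}\{b(y,y_0)-b(y',y_0)-\langle y-y',z-z_0\rangle\}.$$
Take $y'=y_0$ for a lower bound, and use $b(y',y_0)\ge\frac\alpha2|y'-y_0|^2$ for an upper bound. By Young's inequality, the integrand lies between
$$\tfrac\alpha4|y-y_0|^2-\tfrac1\alpha|z-z_0|^2\qquad\text{and}\qquad b(y,y_0)+\tfrac\alpha2|y-y_0|^2+\tfrac1\alpha|z-z_0|^2.$$
Let $y_0\sim\beta_i$, so that $z_0\sim\nu_i$, and couple $z\sim\tilde\nu_i$ optimally with $z_0$. Gluing on any coupling of $y\sim\beta$ with $z$ gives the first claim.

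For the second, glue on instead a $\mathcal G$-measurable optimal coupling of $y\sim\beta$ with $y_0$. For fixed points we have $E\{b(y,y_0)\mid\mathcal G\}=\frac12|y-y_0|^2$. Since $\alpha\le1$, the claim follows. ∎

**Proof of Theorem 3.6.** Let $\bar K$ be a $\mathcal G$-measurable minimiser of $R_N$ over $\mathcal K_k$. Write $\hat\beta_i=\tilde\mu_i\hat K$, $\bar\beta_i=\tilde\mu_i\bar K$ and $\Delta_i=\hat\beta_i-\bar\beta_i$. From $M_N(\hat K)\le M_N(\bar K)$ and (7),
$$\sum_iJ_i(\hat\beta_i)\le\sum_iJ_i(\bar\beta_i)+\sum_j\int g_j\,d\Delta_j.\tag{8}$$

Let $H$ be the orthogonal projection of $\mathbb R^N$ onto the column space of $X$. The $\Delta_j$ are the rows of $X(\hat K-\bar K)$, so $\Delta_j=\sum_iH_{ji}\Delta_i$. Therefore
$$\sum_j\int g_j\,d\Delta_j=\sum_i\int G_i\,d\Delta_i,\qquad G_i=\sum_jH_{ij}g_j.\tag{9}$$
We have $\sum_jH_{ij}^2=H_{ii}$. By Hoeffding's lemma, given $\mathcal G$, the process $G_i$ on the centres satisfies the hypothesis of Lemma 4.1 with $\tau^2=\sigma^2H_{ii}$ and $D=d$.

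For a centre $y'$, let
$$\Xi_i(y')=\max_y\big\{G_i(y)-G_i(y')-\tfrac\alpha{16}|y-y'|^2\big\},$$
the maximum being over centres. Integrating against an optimal coupling of $\hat\beta_i$ and $\bar\beta_i$ gives
$$\int G_i\,d\Delta_i\le\tfrac\alpha{16}W_2^2(\hat\beta_i,\bar\beta_i)+\int\Xi_i\,d\bar\beta_i.\tag{10}$$
The last term no longer involves $\hat K$. As $\bar\beta_i$ is $\mathcal G$-measurable, Lemma 4.1 bounds its conditional expectation by $16c_1d\sigma^2H_{ii}/\alpha$. Moreover, $\sum_iH_{ii}=\operatorname{rank}(X)$ and
$$\frac1N\sum_iW_2^2(\hat\beta_i,\bar\beta_i)\le2R_N(\hat K)+2R_N(\bar K).$$
Combining (8)–(10) with Lemma 4.2, we obtain
$$\frac\alpha8ER_N(\hat K)\le\Big(1+\frac\alpha8\Big)ER_N(\bar K)+\frac{2\delta^2}\alpha+\frac{16c_1d\sigma^2E\operatorname{rank}(X)}{\alpha N}.$$
Multiplying by $8/\alpha$ completes the proof. ∎

To pass from fitted values to predictions, we use three known results.

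**Theorem 4.3.**

(a) *(Lewis weights; see [6].) For nonzero vectors $X_1,\dots,X_J$, there are unique $a_j>0$ such that $a_j^2=X_j^\top A^{-1}X_j$. Here $A=\sum_ja_j^{-1}X_jX_j^\top$ is inverted on the span of the $X_j$.*

(b) *(Contraction; [18, Theorem 4.12].) Let $\xi_i$ be independent uniform signs, $V\subset\mathbb R^J$ a bounded set, and $\Phi:\mathbb R_+\to\mathbb R_+$ convex and increasing. Then*
$$E\,\Phi\Big(\tfrac12\sup_{v\in V}\Big|\sum_i\xi_i|v_i|\Big|\Big)\le E\,\Phi\Big(\sup_{v\in V}\Big|\sum_i\xi_iv_i\Big|\Big).$$

(c) *(Embedding by shifted dyadic grids; [3, 12].) There are finitely many $b_l\in\mathbb R^{k^d}$, and a constant $c_d$ depending only on $d$, such that all probability vectors $\beta,\beta'$ on the centres satisfy*
$$W_1(\beta,\beta')\le\sum_l|\langle b_l,\beta-\beta'\rangle|\le c_d\log(2k)\,W_1(\beta,\beta').$$

**Proof of Theorem 3.7.** Define $\bar K\in\mathcal K_k$ on the cell $C$ by moving the mass of $K_0(x_C)$ to the nearest centres. Then $W_2(\bar K(x),K_0(x))\le(1+L)\sqrt d\,h$ for all $x$, so
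$$W_2(\tilde\mu\bar K,\mu K_0)\le(1+L)\sqrt d\,h+LW_2(\tilde\mu,\mu).\tag{11}$$
Theorem 3.6 gives $ER_N(\hat K)\lesssim h^2+k^d/N+\delta^2$, which is (4).

For (5), we follow the row sampling argument of Cohen and Peng [6]. Take further independent copies $(\mu_j,\tilde\mu_j)$ for $N<j\le2N$. Let $X_j=(\tilde\mu_j(C))_C$, and let $a_j$ be the Lewis weights of $X_1,\dots,X_{2N}$. Their sum is $\operatorname{tr}(A^{-1}A)\le k^d$. Put
$$\tau=\frac1{128\log(8N^2)},\qquad I=\{i\le N:\ a_i\le\tau,\ a_{N+i}\le\tau\}.$$
Then $N-|I|\le k^d/\tau$. We claim that, with probability at least $1-1/N$,
$$\sum_{i\in I}\big(|X_{N+i}^\top v|-|X_i^\top v|\big)\le\frac12\sum_{j\le2N}|X_j^\top v|\qquad\text{for all }v.\tag{12}$$

Swapping $X_i$ with $X_{N+i}$ preserves the joint law, the set $I$ and the right side of (12). We may thus fix the vectors and attach independent uniform signs $\xi_i$ to the terms on the left. Let $S$ be the supremum of $\big|\sum_{i\in I}\xi_i|X_i^\top v|\big|$ subject to $\sum_{j\le 2N}|X_j^\top v|\le1$. It suffices to prove $P(S>1/4)\le1/(2N)$, since the same argument applies to the $X_{N+i}$.

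Set $P_{ij}=X_i^\top A^{-1}X_j/a_j$. Then $X_i=\sum_jP_{ij}X_j$, and
$$\sum_{i\in I}P_{ij}^2\le\frac\tau{a_j^2}\sum_{i\le2N}\frac{(X_i^\top A^{-1}X_j)^2}{a_i}=\tau.$$
By Theorem 4.3(b) and Hoeffding's lemma, for $t>0$,
$$Ee^{tS/2}\le E\exp\Big(t\max_{j\le2N}\Big|\sum_{i\in I}\xi_iP_{ij}\Big|\Big)\le4Ne^{t^2\tau/2}.$$
Taking $t=1/(8\tau)$ gives $P(S>1/4)\le4Ne^{-1/(128\tau)}=1/(2N)$. This proves the claim.

Apply (12) to each $v_l=(\hat K-\bar K)b_l$ and sum over $l$. With $D_j=\sum_l|X_j^\top v_l|$, rearranging gives
$$\sum_{i\le N}D_{N+i}\le3\sum_{i\le N}D_i+2\sum_{i\le N,\ i\notin I}D_{N+i}.$$
Let $u_j=W_1(\tilde\mu_j\hat K,\tilde\mu_j\bar K)$, which is at most $\sqrt d$. By Theorem 4.3(c), $u_j\le D_j\lesssim u_j\log N$. Taking expectations, and allowing for the failure of (12),
$$Eu_{N+1}\lesssim\log N\Big(\frac1N\sum_{i\le N}Eu_i+\frac{k^d\log N}N\Big)+\frac1N.$$
The average on the right is at most $\{ER_N(\hat K)\}^{1/2}+\{ER_N(\bar K)\}^{1/2}\lesssim N^{-1/(d+2)}+\delta$. Also $k^d\log N/N\lesssim N^{-1/(d+2)}$. Together with (11), this proves (5). ∎

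The next lemma is a version of the known stability of well-conditioned optimal maps; compare [20, Theorem 6]. From now on, $\Gamma(\mu)=T_0\#\mu$ with $T_0\in\mathcal T_s$.

**Lemma 4.4.** *Every kernel $K$ satisfies $\|F_K-T_0\|^2\le2\kappa^2\{R_N(K)+L^2\zeta^2\}$.*

*Proof.* The data are fixed in this proof. Let $(U,V)$ be the coupling that defines $F_K$, and let $r=W_2(\tilde QK,T_0\#\tilde Q)$. By gluing, there is $U'\sim\tilde Q$ with $E|V-T_0(U')|^2=r^2$. Optimality of $(U,V)$ gives $E\langle V,U'-U\rangle\le0$. Since $U$ and $U'$ have the same law, (1) yields
$$\tfrac m2E|U-U'|^2\le E\langle T_0(U'),U'-U\rangle\le E\langle T_0(U')-V,U'-U\rangle.$$
Hence $(E|U-U'|^2)^{1/2}\le2r/m$. By Jensen's inequality and the Lipschitz property,
$$\|F_K-T_0\|\le(E|V-T_0(U)|^2)^{1/2}\le\kappa r.$$
Finally, joint convexity gives $r^2\le N^{-1}\sum_iW_2^2(\tilde\mu_iK,T_0\#\tilde\mu_i)\le2R_N(K)+2L^2\zeta^2$. ∎

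**Lemma 4.5.** *For any data-dependent $F$, the output of Step 2 satisfies*
$$E\|\hat T-T_0\|^2_{L^2(Q)}\lesssim E\|F-T_0\|^2+h^{2s}+k^d/N+\delta^2.$$

*Proof.* The set $\mathcal C$ contains a map uniformly within $O(h^s)$ of $T_0$. Hence $\|\hat T-T_0\|\lesssim\|F-T_0\|+h^s$.

Each $f\in\mathcal C$ is $O(1)$-Lipschitz within cells and jumps by $O(h^s)$ across faces. An axis-parallel path from $x$ to $x'$ crosses $O(1+|x-x'|/h)$ faces. As $s\ge1$, it follows that $|f(x)-f(x')|\lesssim|x-x'|+h^s$. Let $Q_N=N^{-1}\sum_i\mu_i$. Coupling each $\mu_i$ optimally with $\tilde\mu_i$ gives
$$\|\hat T-T_0\|^2_{L^2(Q_N)}\lesssim\|F-T_0\|^2+h^{2s}+\zeta^2.\tag{13}$$

Next, $\mathcal C$ has an $h^s$-net $\mathcal N$ in the supremum norm with $\log|\mathcal N|\lesssim k^d$. The argument is that of Kolmogorov and Tikhomirov [16]. Order the cells so that consecutive ones share a face. On the first cell, $O(h^{-sD})$ polynomials suffice. Suppose a polynomial is within $h^s$ of $f$ on one cell. By equivalence of norms on rescaled polynomials, and the constraints defining $\mathcal C$, it is within $O(h^s)$ of $f$ on the next cell. So $O(1)$ choices restore accuracy $h^s$ there.

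We may take $\mathcal N$ uniformly bounded. For $f\in\mathcal N$, the variables $\|f-T_0\|^2_{L^2(\mu_i)}$ are then i.i.d. in $[0,b]$ with $b\lesssim1$, and their mean is $\|f-T_0\|^2_{L^2(Q)}$. Put
$$Y_f=\|f-T_0\|^2_{L^2(Q)}-2\|f-T_0\|^2_{L^2(Q_N)}.$$
The inequality $e^{-v}\le1-v/2$ on $[0,1]$ gives $Ee^{NY_f/(2b)}\le1$. Therefore $E\max_{f\in\mathcal N}Y_f\le2b\log|\mathcal N|/N\lesssim k^d/N$. Approximating $\hat T$ by an element of $\mathcal N$ and applying (13) proves the lemma. ∎

**Proof of Theorem 3.8.** The computational assertion was proved in Section 3.4. Our choice of $k$ gives $h^{2s}+k^d/N\lesssim N^{-2s/(2s+d)}$. By Lemma 4.5, it remains to show that
$$E\|F-T_0\|^2\lesssim h^{2s}+k^d/N+\delta^2.\tag{14}$$
For $s=1$, this follows from (4) and Lemma 4.4.

Let $s>1$. Let $\bar p_C\in\mathcal P$ be the Taylor polynomial of $T_0(x_C+\cdot)$ at $0$, with coefficients rounded towards zero. Let $\bar w_C$ be the point mass at $\bar p_C$, and let $\bar f=\bar p_C(\cdot-x_C)$ on $C$. Since $1/N\lesssim h^s$, we have $\sup|\bar f-T_0|\lesssim h^s$. The projection $\Pi$ is $1$-Lipschitz and fixes $T_0(x)$, so $R_N(K_{\bar w})\lesssim h^{2s}+\zeta^2$. By Lemma 4.2, the average $\bar J=N^{-1}\sum_iJ_i(\tilde\mu_iK_{\bar w})\ge0$ satisfies $E\bar J\lesssim h^{2s}+\delta^2$.

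*The stochastic term.* For a cell $C$ and a polynomial map $p$, define
$$Z_C(p)=\sum_i\int_Cg_i\big(\Pi p(x-x_C)\big)\,d\tilde\mu_i(x),\qquad|p|_C^2=\sum_i\int_C|p(x-x_C)|^2\,d\tilde\mu_i(x).$$
Given $\mathcal G$, the difference $Z_C(p)-Z_C(p')$ is a sum of independent centred terms. By the Cauchy–Schwarz inequality, the $i$th term is bounded in absolute value by
$$\sigma\Big(\int_C|(p-p')(x-x_C)|^2\,d\tilde\mu_i(x)\Big)^{1/2}.$$
Modulo its null space, $|\cdot|_C$ is a Euclidean norm in dimension at most $D$. Lemma 4.1 thus applies with $\tau=\sigma$, and shows that
$$\Xi=\frac1N\sum_C\max_{p\in\mathcal P}\Big\{Z_C(p)-Z_C(\bar p_C)-\frac\lambda2|p-\bar p_C|_C^2\Big\}$$
satisfies $E\Xi\lesssim k^d/N$. Averaging over $p$ with the weights $w_C$ gives, simultaneously for all $w$,
$$\frac1N\sum_i\int g_i\,d(\tilde\mu_iK_w-\tilde\mu_iK_{\bar w})\le\Xi+\frac\lambda2\|w-\bar f\|^2.\tag{15}$$

*The contraction.* Write $w=w^t$ and $e_t=\|F_t-T_0\|$. Compare $w$ with $\bar w$ in (6), and use $\|w-\bar f\|^2\le2\|w-F_{t-1}\|^2+2\|\bar f-F_{t-1}\|^2$. This gives
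$$M_N(K_w)-M_N(K_{\bar w})\le2\lambda\|\bar f-F_{t-1}\|^2-\frac\lambda2\|w-\bar f\|^2.$$
Add this to (15). The terms in $\|w-\bar f\|^2$ cancel. By (7) and Lemma 4.2,
$$\frac\alpha4R_N(K_w)\le\frac{\eta^2}\alpha+\bar J+\Xi+4\lambda\|\bar f-T_0\|^2+4\lambda e_{t-1}^2.$$
Since $32\kappa^2\lambda/\alpha=\frac12$, Lemma 4.4 yields $e_t^2\le\frac12e_{t-1}^2+\Lambda$, where
$$\Lambda=\frac{8\kappa^2}\alpha\Big(\frac{\eta^2}\alpha+\bar J+\Xi+4\lambda\|\bar f-T_0\|^2\Big)+2\kappa^2L^2\zeta^2.$$
The variable $\Lambda\ge0$ does not depend on $t$, so reusing the data across iterations causes no difficulty. Since $e_0^2\le d$, we obtain $\|F-T_0\|^2\le d/N+2\Lambda$. Finally, $E\Lambda\lesssim h^{2s}+k^d/N+\delta^2$, which proves (14). ∎

**Proof of Proposition 3.9.** As in [10], we embed ordinary regression by using translations as errors. Let $k=\lceil N^{1/(2s+d)}\rceil$. Choose a smooth function $b$ supported in $(-\frac38,\frac38)^d$ with $\nabla b=e_1$ on $[-\frac14,\frac14]^d$. For $\omega\in\{0,1\}^{k^d}$, put
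$$T_\omega(x)=x+ah^s\sum_C\omega_C\nabla b\big((x-x_C)/h\big).$$
If the constant $a>0$ is small enough, each $T_\omega$ maps every cell into itself and belongs to $\mathcal T_s$.

Let $\mu$ be uniform on the concentric cube of side $h/2$ in a uniformly chosen cell $C$. Then $T_\omega\#\mu$ is the translate of $\mu$ by $ah^s\omega_Ce_1$. The two possible translates are at $W_1$-distance $ah^s$.

Let $T_\epsilon(y)=y+\xi$, where $\xi$ has a symmetric density with smooth square root, supported in the ball of radius $\sigma$. An observation is then equivalent to $(C,\ ah^s\omega_Ce_1+\xi)$. If $\omega$ and $\omega'$ differ in one coordinate, the squared Hellinger distance between the laws of the whole sample is $O(Nh^da^2h^{2s})=O(a^2)$. For small $a$, their total variation distance is at most $\frac12$.

The risk is an average over cells. Assouad's lemma [24, Section 2.7] therefore bounds its maximum over $\omega$ from below by a constant multiple of $ah^s$. ∎

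**Proof of Proposition 3.4.** We reduce from MAX-CUT. Take a simple graph with $q$ vertices and nonempty edge set $\mathcal E$. Let $u_*$ be the least number of edges left uncut by a bipartition. Give each vertex $v$ a twin $v'$, and place $2q$ equally spaced points $x_v,x_{v'}$ on $[\frac14,\frac34]\times\{\frac12\}^{d-1}$. Let $z$ be the centre of $\Omega$, and let $\theta=cq^{-\lceil s\rceil}$ for a small rational constant $c$.

The *block* of two indices $u,v$ consists of four observations:

- two copies of $\big(\tfrac12(\delta_{x_u}+\delta_{x_v}),\ \tfrac12(\delta_{z+\theta e_2}+\delta_{z-\theta e_2})\big)$;
- the pairs $(\delta_{x_u},\delta_{2x_u-z})$ and $(\delta_{x_v},\delta_{2x_v-z})$.

For any map $T$, write $T(x_u)=x_u+a_u+\frac\theta2t_ue_2$ with $a_u\perp e_2$. The two copies contribute
$$|T(x_u)-z|^2+|T(x_v)-z|^2+2\theta^2-\theta^2|t_u-t_v|$$
to $2NM_N(T)$. By the parallelogram law, the whole block contributes a known constant plus
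$$2|a_u|^2+2|a_v|^2+\tfrac{\theta^2}2\rho(t_u,t_v)^2.$$
Here $\rho(t,t')^2=t^2+t'^2-2|t-t'|+2$ is the squared distance from $(t,t')$ to $\{(1,-1),(-1,1)\}$.

Use one block for each edge, and $n_0=4q|\mathcal E|$ blocks for each pair $v,v'$. Up to a known constant and nonnegative multiples of the $|a_u|^2$, the quantity $4NM_N(T)/\theta^2$ equals
$$\Phi(t)=\sum_{uv\in\mathcal E}\rho(t_u,t_v)^2+n_0\sum_v\rho(t_v,t_{v'})^2.$$

Encode an optimal bipartition by $t_v=\pm1$, and set $t_{v'}=-t_v$ and all $a_u=0$. Then $\Phi(t)=4u_*$. These values are attained by adding to the identity the gradients of disjoint smooth bumps of width of order $1/q$. For small $c$, the resulting map lies in $\mathcal T_s$.

Conversely, take any $t$ and let $\bar t_v\in\{\pm1\}$ be nearest to $t_v$. Then $|t_v-\bar t_v|\le\rho(t_v,t_{v'})$. The function $\rho$ is $1$-Lipschitz and all degrees are at most $q$. The Minkowski and Cauchy–Schwarz inequalities give
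$$2\sqrt{u_*}\le\Big(\sum_{uv\in\mathcal E}\rho(\bar t_u,\bar t_v)^2\Big)^{1/2}\le\Big(\sum_{uv\in\mathcal E}\rho(t_u,t_v)^2\Big)^{1/2}+\Big(q\sum_v\rho(t_v,t_{v'})^2\Big)^{1/2}\le\sqrt{(1+q/n_0)\Phi(t)}.$$
Hence $\Phi(t)\ge4u_*-1$.

After subtracting the known constant, the minimum of $4NM_N/\theta^2$ over $\mathcal T_s$ thus lies in $[4u_*-1,4u_*]$. Knowing $\min M_N$ to within $\theta^2/(4N)$ determines $u_*$. ∎
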